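# One Kernel Term Attains the Feature-Space Rate-Distortion Function Within a Constant Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel-based quantizers such as kernel K-means use codewords that are arbitrary combinations of feature vectors. We prove that this freedom is worth at most an absolute constant number of bits. For every radial kernel that is positive definite in all dimensions, codewords consisting of one kernel term, specified by an input point and a scalar, attain the rate-distortion function of feature space reconstruction up to an additive constant. The constant is independent of the source, the dimension, the kernel and the distortion level. Without the scalar, the loss can be proportional to the dimension. The proof rests on a rigidity theorem for the kernel means of distributions with sub-Gaussian feature vectors. As consequences, we reduce feature space reconstruction to input space reconstruction with the bandwidth divided by $\sqrt2$, and we find the exact high-dimensional distortion-rate function of every stationary ergodic source with finite variance.

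**Keywords:** kernel methods; rate-distortion function; kernel K-means; preimaging; kernel mean embedding

## 1. Introduction

A kernel defines a distortion measure through the squared distance in its feature space, and kernel K-means is the corresponding method of quantizer design [1]. Watanabe [2] introduced the rate-distortion functions of two reconstruction schemes for this measure. In the first, each codeword is the image of an input point. In the second, it is any linear combination of such images. He bounded the first function from both sides and the second from above, and posed the problems of a lower bound for the second and of exact evaluation. From experiments, he also suggested that a single input point is as good as a combination when the distortion is low.

The difficulty is that feature space codewords range over an infinite-dimensional space. General forms of the Shannon lower bound [3] therefore involve an optimization over that whole space. Approximation by a multiple of one feature vector is a standard device in reduced set methods [4,5], and clustering with input space centers is known as weak kernel K-means [6]. The best general guarantee known to us comes from sampling: the average of $n$ random points of a cell has $1+1/n$ times the distortion of its centroid [7] (see [8] for kernel clustering). However, a fixed factor in distortion can cost a number of bits proportional to the input dimension.

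In this paper, we prove that one kernel term is enough at every distortion level, provided that it carries one scalar parameter (Section 3.2). The resulting rate-distortion function differs from that of feature space reconstruction by at most an absolute constant (Section 4.1). No assumption is made on the source. The reason is that optimal posterior distributions have sub-Gaussian feature vectors, and we show that this forces their kernel means to be close to single terms (Section 4.2).

We then derive bounds in terms of input space reconstruction with a rescaled kernel (Section 4.3) and guarantees for replacing the codewords of a given quantizer (Section 4.4). Finally, we evaluate both schemes of [2] exactly for stationary ergodic sources as the dimension grows (Section 5).

## 2. Rate-Distortion Function

Let the source $X$ be any random vector in $\mathbb R^m$. Logarithms are natural, $H$ denotes entropy, and $\mathrm{KL}$ denotes relative entropy. For a distortion measure $d$ and a slope parameter $s>0$, put

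$$R(D)=\inf_{E[d(X,Y)]\le D}I(X;Y),\qquad F(s)=\inf\{I(X;Y)+sE[d(X,Y)]\},$$

where the infima are over conditional distributions of $Y$ given $X$. Rates are measured per vector. For the measures considered below, $R$ is finite, convex and non-increasing on $(0,\infty)$. Hence (see [9])

$$R(D)=\sup_{s>0}\{F(s)-sD\},\qquad D>0. \tag{1}$$

The distortion-rate function is $D(R)=\inf\{D>0:R(D)\le R\}$.

We use the following one-shot coding theorem of Li and El Gamal [10] (Theorem 2). If $R(D)$ equals $\rho$ bits, then a prefix-free code with a randomized encoder achieves expected distortion at most $D$ with expected length at most $\rho+\log_2(\rho+1)+7$ bits.

## 3. Kernel-Based Distortion Measures

We consider kernels of the form

$$K(x,y)=k(\|x-y\|^2),\qquad k(t)=\int e^{-\gamma t}\,\nu(d\gamma), \tag{2}$$

where $\nu$ is a finite nonzero measure on $(0,\infty)$. By Schoenberg's theorem [11], these are, up to additive constants, all the nonconstant continuous radial kernels that are positive definite in every dimension. They include the Gaussian, Laplacian, Matérn and rational quadratic kernels. Let $\mathcal H$ be the reproducing kernel Hilbert space, and let $\phi(x)=K(\cdot,x)$.

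### 3.1. Reconstruction in Input Space and in Feature Space

The two distortion measures of [2] are

$$d_{\rm inp}(x,y)=\|\phi(x)-\phi(y)\|^2\quad(y\in\mathbb R^m),\qquad d_{\rm fea}(x,f)=\|\phi(x)-f\|^2\quad(f\in\mathcal H).$$

We attach the same subscripts to $R$, $D$ and $F$.

In [2], $f$ lies in the span of the feature vectors of a large fixed sample. We allow all of $\mathcal H$, so our lower bounds hold for every such sample. Our upper bounds hold in the limit of samples increasing to a dense set, because the projections onto their spans converge strongly to the identity.

### 3.2. Reconstruction by One Kernel Term

By Equation (2), there are vectors $\Phi(y,b)$ in a Hilbert space, indexed by $y\in\mathbb R^m$ and $b\ge0$, such that

$$\langle\Phi(y,b),\Phi(y',b')\rangle=k(\|y-y'\|^2+b+b').$$

We identify $\phi(x)$ with $\Phi(x,0)$, so that $\mathcal H$ is a subspace. Define

$$d_{\rm one}(x;y,b)=\|\phi(x)-\Phi(y,b)\|^2=k(0)-2k(\|x-y\|^2+b)+k(2b). \tag{3}$$

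The projection of $\Phi(y,b)$ onto $\mathcal H$ is the single kernel term $k(\|\cdot-y\|^2+b)$. Its distortion $d_{\rm fea}$ is at most $d_{\rm one}$, and hence

$$R_{\rm fea}(D)\le R_{\rm one}(D)\le R_{\rm inp}(D). \tag{4}$$

For the Gaussian kernel $k(t)=e^{-\gamma t}$, we have $\Phi(y,b)=e^{-\gamma b}\phi(y)$. The codeword is then a feature vector multiplied by a gain in $(0,1]$.

## 4. Rate-Distortion Bounds

### 4.1. $R_{\rm fea}(D)$ and $R_{\rm one}(D)$

The main result reverses the first inequality in (4).

**Theorem 1.** *There is an absolute constant $C$ such that, for every dimension $m$, every source $X$ in $\mathbb R^m$, every kernel of the form (2) and every $D>0$,*

$$R_{\rm one}(D)-C\le R_{\rm fea}(D)\le R_{\rm one}(D).$$

*For the Gaussian kernel, $C$ may also be replaced by $\gamma E\|X-EX\|^2$ when this is finite.*

The proof is in Appendix A. It does not give a numerical value of $C$, but the Gaussian bound is explicit. For the bandwidth choice $\gamma=1/E\|X-X'\|^2$, where $X'$ is an independent copy of $X$, the gap is at most $1/2$ nat. This is less than one bit for the entire vector.

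### 4.2. Kernel Means of Optimal Posteriors

For a probability measure $\mu$, write

$$f_\mu=\int\phi\,d\mu,\qquad V(\mu)=\int\|\phi-f_\mu\|^2d\mu .$$

Appendix A shows that, for a finitely supported source, each posterior $\mu$ of an optimal test channel with slope parameter $s$ satisfies

$$s\|f_{\mu'}-f_\mu\|^2\le \mathrm{KL}(\mu'\|\mu)\quad\text{for all probability measures }\mu'\ll\mu. \tag{5}$$

This is the dual form of sub-Gaussianity of the feature vector [12]. Taking $\mu'=(1+\theta\zeta)\mu$ with $\zeta$ centered, and letting $\theta\to0$, gives

$$\Big\|\int\zeta\,(\phi-f_\mu)\,d\mu\Big\|^2\le\frac1{2s}\int\zeta^2d\mu . \tag{6}$$

By centering, (6) holds for every real function $\zeta$. It is the covariance condition known from deterministic annealing [13].

**Theorem 2.** *There is an absolute constant $C$ with the following property. If a finitely supported probability measure $\mu$ on $\mathbb R^m$ satisfies (5) for a kernel of the form (2), then there are $y\in\mathbb R^m$ and $b\ge0$ such that*

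$$\|f_\mu-\Phi(y,b)\|^2\le C/s .$$

The proof is in Appendix B. By (6), $1/s$ is the scale of the variance allowed in one direction of feature space. The total variance $V(\mu)$, which governs the error of sampling, can be larger by an unbounded factor.

### 4.3. Reduction to Input Space

With $a=\|x-y\|^2$, Equation (3) can be written as

$$d_{\rm one}(x;y,b)=d_*(x,y)+\int(e^{-\gamma a}-e^{-\gamma b})^2\nu(d\gamma),\qquad d_*(x,y)=k(0)-k(2a). \tag{7}$$

Since $d_*(x,y)=\frac12d_{\rm inp}(\sqrt2x,\sqrt2y)$, its rate-distortion function $R_*(D)$ equals $R_{\rm inp}(2D)$ for the kernel with bandwidth divided by $\sqrt2$. Equation (7) gives $R_*\le R_{\rm one}$.

Conversely, suppose $E[d_*(X,Y)]\le D$. Put $J=\lfloor d_*(X,Y)/(\varepsilon D)\rfloor$, and define $b_J$ by $k(0)-k(2b_J)=J\varepsilon D$. Then $b_J\le a$, so the integral in (7) is at most $k(2b_J)-k(2a)\le\varepsilon D$. Since $EJ\le1/\varepsilon$, comparison with a geometric distribution gives $H(J)\le\log(1+1/\varepsilon)+1$. Using $I(X;Y,J)\le I(X;Y)+H(J)$ and Theorem 1, we obtain the following.

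**Theorem 3.** *For every source, every kernel of the form (2) and all $D,\varepsilon>0$,*

$$R_{\rm fea}(D)\ge R_*(D)-C,\qquad R_{\rm fea}((1+\varepsilon)D)\le R_*(D)+\log(1+1/\varepsilon)+1 .$$

Thus every lower or upper bound for input space reconstruction yields one for feature space reconstruction, with a loss independent of the dimension.

### 4.4. Replacing the Codewords of a Quantizer

The next theorem applies, in particular, to any output of kernel K-means.

**Theorem 4.** *There is an absolute constant $C'$ such that the following hold for every quantizer with $N$ codewords in $\mathcal H$ and expected distortion $D_0$.*

*(a) A randomized encoder can append to the cell index a prefix-free word of expected length at most $C'$ bits, from which the decoder obtains a one-term reconstruction with $E[d_{\rm one}]\le D_0$.*

*(b) For $0<\varepsilon<1$, some codebook of at most $Ne^{C'/\varepsilon}$ pairs $(y,b)$ has $E[\min d_{\rm one}]\le(1+\varepsilon)D_0$.*

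**Proof.** We work in one cell, with conditional distribution $p$. Its distortion is at least $V=V(p)$. If $V=0$, then $p$ is a point mass and both claims are clear. Otherwise $R_{\rm fea}(V)=0$ for the source $p$, so $R_{\rm one}(V)\le C$. The one-shot coding theorem proves (a) with an absolute length bound $L_0$.

For (b), put $e(x)=\|\phi(x)-f_p\|^2$ and choose $y_0$ with $e(y_0)\le V$. Then

$$d_{\rm one}(x;y_0,0)\le(\sqrt{e(x)}+\sqrt V)^2 .$$

Use $(y_0,0)$ wherever $e(x)>V/\varepsilon^2$. Its distortion there is at most $(1+\varepsilon)^2e(x)$.

Divide the remaining points into the shells $iV\le e(x)<(i+1)V$, for $0\le i\le\varepsilon^{-2}$, and apply (a) within each shell. Keep the at most $2^{L_0/\varepsilon}$ words of length at most $L_0/\varepsilon$. The other words have conditional probability at most $\varepsilon$. Replacing their reconstructions by $(y_0,0)$ adds at most $2\varepsilon(i+2)V$ to the conditional distortion.

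The total distortion is at most $(1+\varepsilon)^2V+6\varepsilon V\le(1+9\varepsilon)V$. Rescaling $\varepsilon$ proves (b). □

## 5. Exact Evaluation in High Dimension

### 5.1. Stationary Ergodic Sources

Let $X=(X_1,\dots,X_m)$ be a block of a real stationary ergodic process with finite variance, and let $K(x,y)=k(\|x-y\|^2/m)$ with $k$ fixed. Let $\Delta_m(r)$ be the distortion-rate function of $X$ for the measure $\|x-y\|^2/m$ at rate $mr$. Its limit $\Delta(r)$ is the usual squared error distortion-rate function of the process [9]. We write $\operatorname{conv}$ for the lower convex envelope on $(0,\infty)$.

**Theorem 5.** *For every $r>0$,*

$$\lim_{m\to\infty}D_{\rm fea}(mr)=\operatorname{conv}\big[k(0)-k(2\Delta(\cdot))\big](r),$$

$$\lim_{m\to\infty}D_{\rm inp}(mr)=\operatorname{conv}\big[2k(0)-2k(\Delta(\cdot))\big](r).$$

The proof is in Appendix C. The second formula concerns a function of an additive distortion, a setting close to that of Shkel and Verdú [14]. The first also requires Theorem 3, because $d_{\rm fea}$ has no such form.

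### 5.2. Gaussian Source and Gaussian Kernel

Let the $X_i$ be independent $N(0,\sigma^2)$ variables, and let $k(t)=e^{-\gamma t}$. Then $\Delta(r)=\sigma^2e^{-2r}$. If $2\gamma\sigma^2\le1$, both functions in brackets in Theorem 5 are convex. For $0<D<1-e^{-2\gamma\sigma^2}$, inversion gives

$$\frac{R_{\rm fea}(D)}m\to\frac12\log\frac{2\gamma\sigma^2}{-\log(1-D)},\qquad \frac{R_{\rm inp}(D)}m\to\frac12\log\frac{\gamma\sigma^2}{-\log(1-D/2)} .$$

The second limit is strictly larger, since $(1-D/2)^2>1-D$. Thus the codewords $\phi(y)$ lose a number of bits proportional to $m$, whereas the codewords $e^{-\gamma b}\phi(y)$ lose at most $\gamma\sigma^2\le1/2$ nat by Theorem 1.

## 6. Conclusions

For radial kernels that are positive definite in all dimensions, we have shown that feature space reconstruction is equivalent, up to an absolute constant in rate, to a problem with only $m+1$ reconstruction parameters. This provides a general lower bound of the kind requested in [2], together with a matching upper bound and exact high-dimensional formulas. The best constant in Theorem 1 and the best dependence on $\varepsilon$ in Theorem 4(b) remain open.

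## Appendix A. Proof of Theorem 1

**Proof.** By (1) and (4), it suffices to prove $F_{\rm one}(s)\le F_{\rm fea}(s)+C$.

Suppose first that the source distribution $p$ has finite support. As in [15], we regard a test channel as a representation of $p$ as a mixture of posteriors. The best reconstruction for a posterior $\mu$ is $f_\mu$. Hence $F_{\rm fea}(s)-H(p)$ is the value at $p$ of the lower convex envelope of the continuous function

$$\Gamma(\mu)=sV(\mu)-H(\mu)$$

on a simplex. By Carathéodory's theorem, it is attained by a finite mixture $p=\sum_i\pi_i\mu_i$ with all $\pi_i>0$.

Fix $\mu=\mu_i$ and $\mu'\ll\mu$. For small $\theta>0$, write $\mu=\theta\mu'+(1-\theta)\mu''$. Optimality gives $\Gamma(\mu)\le\theta\Gamma(\mu')+(1-\theta)\Gamma(\mu'')$. Decomposing the variance and the entropy of the mixture, we obtain

$$s\theta\|f_{\mu'}-f_\mu\|^2\le\theta\,\mathrm{KL}(\mu'\|\mu)+(1-\theta)\mathrm{KL}(\mu''\|\mu).$$

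The last term is $O(\theta^2)$, so (5) holds. Theorem 2 now gives $(y_i,b_i)$ with

$$\int d_{\rm one}(x;y_i,b_i)\,\mu_i(dx)=V(\mu_i)+\|f_{\mu_i}-\Phi(y_i,b_i)\|^2\le V(\mu_i)+C/s .$$

Using these reconstructions with the same channel proves the claim for $p$.

For the Gaussian kernel, let $X,X'$ be independent with law $\mu_i$. Put $y=EX$, $c=f_{\mu_i}(y)\in(0,1]$ and $w=\langle X-y,X'-y\rangle$. The inequality $1-e^{-z}\le z$ and (6) give

$$\begin{aligned}\|f_{\mu_i}-c\phi(y)\|^2&=E[K(X,X')(1-e^{-2\gamma w})]\\&\le2\gamma\sum_{j=1}^m\|E[(X_j-y_j)\phi(X)]\|^2\le\frac\gamma sE\|X-y\|^2 .\end{aligned}$$

The average of the posterior variances is at most the source variance, which gives the explicit bound.

For a general source, choose functions $X^{(n)}$ of $X$, each taking finitely many values, that converge to $X$ in probability, and in $L^2$ if the variance is finite. We have $\|\Phi(y,b)\|\le\sqrt{k(0)}$. By projection onto a ball, we may also restrict feature space reconstructions to norm at most $\sqrt{k(0)}$. Replacing $X$ by $X^{(n)}$ then changes any expected distortion by at most

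$$2\sqrt{k(0)}\,E\|\phi(X)-\phi(X^{(n)})\|\to0 .$$

A channel from $X^{(n)}$ is a channel from $X$ with the same mutual information. A channel from $X$ induces one from $X^{(n)}$ with no larger mutual information. Thus $F_{\rm fea}(s)$ and $F_{\rm one}(s)$ for $X^{(n)}$ converge to their values for $X$, and both bounds pass to the limit. □

## Appendix B. Proof of Theorem 2

We write $\alpha\lesssim\beta$ if $\alpha$ is at most an absolute constant times $\beta$. In statements about $L^r$, the constant may depend on $r$. The letter $c$ denotes positive constants of the same kind. The symbol $E'$ denotes expectation with respect to $\mu'$, or to $\mu'\otimes\mu'$ for functions of two points.

We choose $(y,b)$ by trimming and bound the error by a quantity $A$. Condition (5) then gives decay of the input covariance spectrum and uniform integrability. If $A$ is large, these facts contradict the covariance bound (6).

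### B.1. Two Lemmas

**Lemma A1.** *Let $\xi$ take finitely many values in a Hilbert space, let $A\ge1$, and let $h:[0,\infty)\to[0,\infty]$ be convex with $h(0)=0$. Suppose that*

$$\Pr(\langle\xi,e\rangle\ge t)\le e^{A-h(t^2)}$$

*for all unit vectors $e$ and all $t>0$. Then, for every orthogonal projection $\Pi$ of rank at most $j$ and every $r\ge1$,*

$$\big\|h(\|\Pi\xi\|^2/4)\big\|_{L^r}\lesssim A+j,\qquad h(E\|\Pi\xi\|^2/4)\lesssim A+j .$$

**Proof.** The unit sphere in the range of $\Pi$ has a $1/2$-net of size at most $5^j$ [16]. A union bound gives $\Pr(\|\Pi\xi\|\ge2t)\le e^{A+2j-h(t^2)}$. Hence $\Pr(h(\|\Pi\xi\|^2/4)\ge z)\le e^{A+2j-z}$. Integration gives the first bound, and Jensen's inequality gives the second. □

**Lemma A2.** *Let $\mu$ be finitely supported, let $W$ be a positive semidefinite kernel on its support, and let $\ell>0$. If*

$$E'[W_+^3]\le\frac{1+\mathrm{KL}(\mu'\|\mu)}{\ell}\quad\text{for all }\mu'\ll\mu,$$

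*then $(\mu\otimes\mu)(W\ge1/2)\lesssim\ell^{-11/9}$.*

**Proof.** Write $\ell^{1/3}W=\langle\xi,\xi'\rangle$, where $\xi,\xi'$ are independent and identically distributed. Conditioning $\mu$ on an event $B$ gives

$$\|E[\xi\mid B]\|^6=\ell\,(E'W)^3\le1+\log(1/\mu(B)).$$

Thus $\Pr(\langle\xi,e\rangle\ge t)\le e^{1-t^6}$, and Lemma A1 applies with $h(v)=v^3$.

Let $\Pi$ project onto the first $j$ eigenvectors of $E[\xi\otimes\xi]$. The lemma shows that $\|\Pi\xi\|$ has $L^{22}$ norm $\lesssim j^{1/6}$. The first $j$ eigenvalues therefore sum to $\lesssim j^{1/3}$, and the $j$th is $\lesssim j^{-2/3}$. Summing the squares of the remaining eigenvalues, and conditioning on $\xi'$ for the second bound, gives

$$E\langle\xi,(I-\Pi)\xi'\rangle^2\lesssim j^{-1/3},\qquad\|\langle\xi,\Pi\xi'\rangle\|_{L^{22}}\lesssim j^{1/6}.$$

For $t\ge1$, the choice $j=\lceil t^5\rceil$ yields

$$\Pr(\langle\xi,\xi'\rangle\ge t)\lesssim j^{-1/3}t^{-2}+(j^{1/6}/t)^{22}\lesssim t^{-11/3}.$$

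Take $t=\ell^{1/3}/2$. The claim is trivial if this is less than one. □

### B.2. Choice of the Kernel Term

Multiplying $k$ by $s$, we may assume $s=1$. Denote the measure in Theorem 2 by $\mu_0$.

Let $\mu$ minimize the Euclidean variance among probability measures with $\mu\le2\mu_0$. This is the least trimmed squares construction [17]. Translate so that $\mu$ has mean zero, and put

$$b=\max_{x\in\operatorname{supp}\mu}\|x\|^2,\qquad \delta(x)=b-\|x\|^2,\qquad\bar\mu=2\mu_0-\mu .$$

Then $\delta\ge0$ on the support of $\mu$. Also $\delta\le0$ on the support of $\bar\mu$. Otherwise we could move some mass of $\mu$ from a farthest point to a closer point, reducing its second moment and hence its variance.

Both $\mu$ and $\bar\mu$ are probability measures bounded by $2\mu_0$. By (5), their kernel means are within $\sqrt{\log2}$ of $f_{\mu_0}$. Since $\mathrm{KL}(\mu'\|\mu_0)\le\mathrm{KL}(\mu'\|\mu)+\log2$, we also have

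$$\|f_{\mu'}-f_\mu\|^2+\|f_{\mu'}-f_{\bar\mu}\|^2\lesssim1+\mathrm{KL}(\mu'\|\mu)\qquad(\mu'\ll\mu). \tag{A1}$$

Applying (6) for $\mu_0$ to $\zeta\,d\omega/d\mu_0$ gives

$$\Big\|\int\zeta\,(\phi-f_{\mu_0})\,d\omega\Big\|^2\le\int\zeta^2d\omega\qquad(\omega=\mu\text{ or }\bar\mu). \tag{A2}$$

It suffices to bound $\|f_\mu-\Phi(0,b)\|$. This vanishes if $b=0$, so assume $b>0$.

Put $\tilde\nu(d\gamma)=e^{-2\gamma b}\nu(d\gamma)$ and $c_j=\int\gamma^jd\tilde\nu\in(0,\infty)$. Define

$$\chi(v)=\int(e^{\gamma v}-1)\,d\tilde\nu,\qquad\chi_2(v)=\chi(v)-c_1v,\qquad\Psi(v)=\int(e^{\gamma v_+/3}-1)^3d\tilde\nu .$$

These functions are finite for $v\le2b$; larger arguments may give $+\infty$. The function $\chi_2$ is nonnegative and convex, and $\chi_2(v)\le\chi_2(|v|)$. Comparison of the integrands gives

$$\Psi(v)\lesssim\chi_2(v)\lesssim c_2v^2+\Psi(v),\qquad|\chi(v)|\lesssim c_1|v|+\Psi(v). \tag{A3}$$

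We first control $\delta$. The projection of $\phi(x)$ onto the closed span of $\{\Phi(0,t):t\ge0\}$ is $\Phi(0,\|x\|^2)$. This span embeds isometrically in $L^2(\nu)$ by sending $\Phi(0,t)$ to $e^{-\gamma t}$.

For $t\ge0$ and $\mu'=\mu(\cdot\mid\delta\ge t)$, the projection of $f_{\mu'}-f_{\bar\mu}$ corresponds to a function that is at least $e^{-\gamma b}(e^{\gamma t}-1)$. Thus (A1) gives

$$\chi_2(2t)\lesssim\int(e^{\gamma t}-1)^2d\tilde\nu\lesssim1+\log\frac1{\mu(\delta\ge t)} .$$

Consequently,

$$\mu\big(\chi_2(2\delta)\ge z\big)\le e^{1-cz}. \tag{A4}$$

The variational formula for relative entropy then gives $E'\chi_2(\delta)\lesssim1+\mathrm{KL}(\mu'\|\mu)$.

For two points $x,x'$, write $\delta=\delta(x)$, $\delta'=\delta(x')$, $w=\langle x,x'\rangle$ and

$$U=2b-\|x-x'\|^2=\delta+\delta'+2w .$$

Then $K(x,x')=k(2b)+\chi(U)$, and

$$\begin{aligned}\|f_{\mu'}-\Phi(0,b)\|^2&=E'\chi(U)-2E'\chi(\delta)\\&=E'\chi_2(U)-2E'\chi_2(\delta)+2c_1\|E'x\|^2 .\end{aligned} \tag{A5}$$

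From now on, $X,X'$ are independent with law $\mu$, and functions of two points are evaluated at $(X,X')$ unless stated otherwise. Set

$$A=E\chi_2(U).$$

By (A5), $\|f_\mu-\Phi(0,b)\|^2\le A$. It remains to bound $A$ by an absolute constant.

Suppose that no such bound exists. Then there is a sequence of dimensions, kernels and measures along which $A\to\infty$. All limits below refer to this sequence, and we assume that $A$ is large. Equations (A1) and (A5), with the bound on $E'\chi_2(\delta)$, give

$$E'\chi_2(U)+c_1\|E'x\|^2\lesssim A+\mathrm{KL}(\mu'\|\mu)\qquad(\mu'\ll\mu). \tag{A6}$$

### B.3. The Input Covariance

Since $|U|\le2b$, there is $u\in(0,2b]$ with $\chi_2(u)=A$. We have $c_2u^2\le2A$. By convexity, $\chi_2(v)\le A|v|/u$ for $|v|\le u$, and $\chi_2(v)\ge Av/u$ for $v\ge u$.

For $\mu'\ll\mu$, we have $E'U\ge\|E'x\|^2$. Jensen's inequality and (A6) therefore give

$$\chi(\|E'x\|^2)\lesssim A+\mathrm{KL}(\mu'\|\mu).$$

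Conditioning on half-spaces shows that Lemma A1 applies to $X$ with $h=c\chi$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E[XX^T]$, padded with zeros, and use its eigenvectors as coordinates. Put $n=\lceil A\rceil$, and let $\Pi$ project onto the first $n$ coordinates (all coordinates if $n>m$). The lemma yields

$$\|\Pi X\|^2/u\text{ is bounded in every }L^r,\qquad E\|\Pi X\|^2\lesssim A/c_1, \tag{A7}$$

and $\chi(j\lambda_j/4)\lesssim j$ for $j\ge n$.

Write $w=w_1+w_2$ with $w_1=\langle\Pi X,X'\rangle$. We claim that

$$Ew_2^2=\sum_{j>n}\lambda_j^2\lesssim u^2/A . \tag{A8}$$

By (A3), either $\Psi(u)\gtrsim A$ or $c_2u^2\gtrsim A$.

If $\Psi(u)\gtrsim A$, then $\chi(v)\gtrsim A(v/u)^3$ for $v\ge u$, because $\Psi(v)/v^3$ is non-decreasing. Hence

$$\lambda_j\lesssim\frac uj\Big(\frac jA\Big)^{1/3}\qquad(j\ge n), \tag{A9}$$

and summation proves (A8).

If $c_2u^2\gtrsim A$, we use $\chi(v)\ge c_1v+c_3v^3/6$ for $v\ge0$, and $c_2^2\le c_1c_3$. These give

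$$\sum_{j>n}\lambda_j^2\lesssim\int_0^\infty\min\{c_1^{-2},\,c_3^{-2/3}t^{-4/3}\}\,dt=\frac4{\sqrt{c_1c_3}}\le\frac4{c_2}\lesssim\frac{u^2}A .$$

This proves the claim.

By (A4) and the bound $\delta/u\le1+\chi_2(\delta)/A$, the variable $\delta/u$ is bounded in every $L^r$. Thus $U/u$ is the sum of a variable bounded in every $L^r$ and a variable tending to zero in $L^2$. In particular, $(U/u)^2$ is uniformly integrable.

### B.4. Uniform Integrability

Fix $v\in(0,2b]$ and put $\ell=\Psi(v)/A$. Let $3g$ be a median of the probability measure $(e^{\gamma v/3}-1)^3\tilde\nu(d\gamma)/\Psi(v)$, and set

$$q(t)=\frac{e^{gt}-1}{e^{gv}-1}.$$

For fixed $t>0$, this ratio is monotone in $g$, since $z/(1-e^{-z})$ increases with $z$. Integrating over the appropriate side of the median gives

$$\Psi(t)\ge\tfrac12\Psi(v)\,q(t)_+^3 . \tag{A10}$$

The kernel

$$W=q(U)-q(\delta+\delta')=\frac{e^{g(\delta+\delta')}(e^{2gw}-1)}{e^{gv}-1}$$

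is positive semidefinite, and $W\le q(U)$ on the support of $\mu\otimes\mu$. By (A3), (A6) and (A10),

$$E'[W_+^3]\lesssim\frac{1+\mathrm{KL}(\mu'\|\mu)}\ell .$$

Lemma A2 gives $\Pr(W\ge1/2)\lesssim\ell^{-11/9}$.

If $U\ge v$ and $W<1/2$, then $q(\delta+\delta')>1/2$, so $\Psi(\delta+\delta')\ge\ell/16$ by (A10). By (A3) and (A4), this has probability $\lesssim e^{-c\ell}$. Hence $\Pr(U\ge v)\lesssim(\Psi(v)/A)^{-11/9}$. Since $11/9>6/5$,

$$\Psi(U)/A\text{ is bounded in }L^{6/5}. \tag{A11}$$

By (A3), $\chi_2(U)/A\lesssim(U/u)^2+\Psi(U)/A$. Therefore

$$\chi_2(U)/A\text{ is uniformly integrable and has mean }1. \tag{A12}$$

We shall also use the following consequence of Hölder's inequality. The product of a sequence bounded in $L^{6/5}$ and a sequence bounded in every $L^r$ is uniformly integrable.

After passing to a subsequence, either $\chi_2(\eta u)\to\infty$ for every $\eta\in(0,1]$, or $\chi_2(\eta u)$ stays bounded for some such $\eta$. We exclude the two cases in turn.

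### B.5. First Case: $\chi_2(\eta u)\to\infty$ for Every $\eta$

Here (A4) implies that $\delta/u\to0$ in probability.

If $c_1u/A\to\infty$ along a subsequence, then (A7) and (A8) give $U/u\to0$ in probability along it. Hence $\chi_2(U)/A\to0$ in probability, contrary to (A12).

We may thus assume that $c_1u/A$ is bounded. By (A3) and (A11), $\chi(U)/A$ is bounded in $L^{6/5}$. The variable

$$Z=\frac{w_1\chi(U)}{uA}$$

is then uniformly integrable. Since $EX=0$, Equations (A2) and (A7) give

$$E[w_1\chi(U)]=E[w_1K(X,X')]=\sum_{j\le n}\|E[X_j\phi(X)]\|^2\le E\|\Pi X\|^2\lesssim u .$$

Thus $EZ\to0$.

On the other hand, $Z-U\chi(U)/(2uA)\to0$ in probability, and $U\chi(U)\ge0$. The negative part of $Z$ therefore tends to zero in $L^1$. Since $EZ\to0$, so does $Z$. It follows that

$$\frac{U\chi(U)}{uA}\to0\quad\text{in probability}. \tag{A13}$$

For $v>u$, we have $v\chi(v)\ge uA$. For $v\le u$, we claim that

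$$\Big(\frac{\chi_2(v)}A\Big)^2\lesssim\Big(1+\frac{|v|}u\Big)\frac{v\chi(v)}{uA}.$$

If $0\le v\le u$, multiply the bounds $\chi_2(v)\le Av/u$ and $\chi_2(v)\le\chi(v)$. If $v<0$, use $e^{-z}-1+z\lesssim z\sqrt{1-e^{-z}}$ for $z\ge0$. The Cauchy–Schwarz inequality then gives $\chi_2(v)^2\lesssim c_2v^2|\chi(v)|$, and the claim follows from $c_2\le2A/u^2$.

Since $U/u$ is bounded in probability, (A13) now gives $\chi_2(U)/A\to0$ in probability. This contradicts (A12).

### B.6. Second Case: $\chi_2(\eta u)$ Is Bounded for Some $\eta$

In this subsection, constants may depend on $\eta$ and on this bound. We have $c_2u^2=O(1)$. Hence $\Psi(u)\gtrsim A$, and (A9) holds. We will obtain a contradiction by pairing $\mu$ with the discarded half $\bar\mu$.

**Restricting the kernel.** Define

$$\kappa(v)=\int_{\gamma u\ge1}e^{\gamma v}\,\tilde\nu(d\gamma).$$

Then $\kappa(U)$ is the kernel (2) with $\nu$ restricted to $[1/u,\infty)$. Denote its feature map by $\psi$ and its kernel means by $f^\psi$. The difference $K-\kappa(U)$ is positive semidefinite, so (5) for $\mu_0$, and hence (A2), hold for $\psi$ as well.

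We have $\kappa(0)\le c_2u^2=O(1)$. Comparing integrands separately for $\gamma u<1$ and $\gamma u\ge1$ gives

$$\kappa(v)\lesssim1+\Psi(v),\qquad\chi_2(v)\le\kappa(v)+c_2u^2e^{2|v|/u}.$$

Thus $A\lesssim\kappa(u)\lesssim A$. Since $U/u$ is bounded in probability, the same inequalities and (A12) give

$$(1-o(1))A\le E\kappa(U)=\|f^\psi_\mu\|^2\lesssim A .$$

Let $\bar X\sim\bar\mu$ be independent of $X$, and put $\bar U=2b-\|X-\bar X\|^2$. Condition (5) now yields

$$E\kappa(\bar U)=\langle f^\psi_\mu,f^\psi_{\bar\mu}\rangle\ge(1-o(1))A, \tag{A14}$$

$$E'\kappa(U)=\|f^\psi_{\mu'}\|^2\lesssim A+\mathrm{KL}(\mu'\|\mu_0)\qquad(\mu'\ll\mu_0). \tag{A15}$$

For $v\le2b$, let $3g$ be a median of the probability measure proportional to $e^{\gamma v}\tilde\nu(d\gamma)$ on $[1/u,\infty)$. Then $\kappa(t)\ge\frac12\kappa(v)e^{3g(t-v)}$ for all $t$. By (A15), Lemma A2 applies to $\mu_0$ and $W=e^{g(U-v)}$, giving

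$$(\mu_0\otimes\mu_0)(U\ge v)\lesssim(\kappa(v)/A)^{-11/9}.$$

Since $\mu\otimes\bar\mu\le4\,\mu_0\otimes\mu_0$, the variable $\kappa(\bar U)/A$ is bounded in $L^{6/5}$.

**Rescaling the discarded points.** Put

$$\tau=1+\frac{|\delta(\bar X)|}u,\qquad\xi=\frac{\bar X}{\tau\sqrt u}.$$

For a unit vector $e$, a number $t\ge2$ and an integer $i\ge0$, consider the event

$$B_i=\{2^i\le\tau<2^{i+1},\ \langle\xi,e\rangle\ge t\}.$$

If it has positive probability, then $\mu'=\bar\mu(\cdot\mid B_i)$ satisfies

$$E'U=2E'\delta+2\|E'x\|^2\ge(2\cdot4^it^2-2^{i+2})u\ge4^it^2u .$$

By log-convexity, $\kappa(zu)\ge\kappa(u)(\kappa(u)/\kappa(0))^{z-1}\gtrsim Az^3$ for $z\ge1$. Jensen's inequality and (A15) therefore give $\bar\mu(B_i)\le\exp(O(A)-cA\,64^it^6)$. Summing over $i$, and enlarging the constant to cover $t<2$, gives

$$\Pr(\langle\xi,e\rangle\ge t)\le\exp(O(A)-cAt^6)\qquad(t>0).$$

By Lemma A1, $\|\Pi\xi\|$ is bounded in every $L^r$, and $\sum_{l\le j}E\xi_l^2\lesssim(j/A)^{1/3}$ for $j\ge n$. Using (A9) on the blocks $2^in<j\le2^{i+1}n$, we obtain

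$$E\langle(I-\Pi)X,\xi\rangle^2=\sum_{j>n}\lambda_jE\xi_j^2\lesssim\frac uA\sum_{i\ge0}2^{-i/3}\lesssim\frac uA . \tag{A16}$$

**The contradiction.** The variable

$$Z=\frac{\langle\Pi X,\xi\rangle}{\sqrt u}\cdot\frac{\kappa(\bar U)}A$$

is uniformly integrable, and

$$EZ=\frac1{A\sqrt u}\sum_{j\le n}\big\langle E[X_j\psi(X)],\,E[\xi_j\psi(\bar X)]\big\rangle .$$

By (A2) and $EX=0$, the first vector in each inner product has norm at most $\sqrt{\lambda_j}$. By (A2) and (A15), the second has norm at most

$$(1+\|f^\psi_{\mu_0}\|)\sqrt{E\xi_j^2}\lesssim\sqrt{A\,E\xi_j^2}.$$

The Cauchy–Schwarz inequality gives $EZ=O(A^{-1/2})$.

We finally bound $EZ$ from below. On the event $\bar U<3u/4$, log-convexity gives

$$\kappa(\bar U)\le\kappa(0)^{1/4}\kappa(u)^{3/4}=o(A).$$

By (A4), $\delta(X)\le u/2$ with probability tending to one. When this holds and $\bar U\ge3u/4$, the inequality $\delta(\bar X)\le0$ gives

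$$2\langle X,\bar X\rangle=\bar U-\delta(X)+|\delta(\bar X)|\ge\tau u/4,$$

so that $\langle X,\xi\rangle/\sqrt u\ge1/8$. Together with (A16), these facts show that

$$\Big(\frac{\kappa(\bar U)}{10A}-Z\Big)_+\to0\quad\text{in probability}.$$

Uniform integrability and (A14) give $\liminf EZ\ge1/10$, contradicting $EZ\to0$.

Both cases are impossible. Hence $A$ is bounded by an absolute constant, which proves Theorem 2. □

## Appendix C. Proof of Theorem 5

**Proof.** We use Kieffer's sample converse [17]. For a stationary ergodic source with finite variance, a rate $\rho>0$, and any codebooks $\mathcal B_m\subset\mathbb R^m$ of size at most $e^{m\rho}$, it gives

$$\liminf_{m\to\infty}\ \min_{y\in\mathcal B_m}\|X-y\|^2/m\ge\Delta(\rho)\quad\text{almost surely}.$$

Let $g$ be bounded, continuous, increasing and concave, with $g(0)=0$. Let $D_g$ be the distortion-rate function for $g(\|x-y\|^2/m)$, and put $G=\operatorname{conv}[g\circ\Delta]$. The function $G$ is continuous and non-increasing on $(0,\infty)$. We show that $D_g(mr)\to G(r)$.

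Jensen's inequality gives $D_g(mr)\le g(\Delta_m(r))$. Hence the convex function $r\mapsto\limsup_mD_g(mr)$ lies below $g\circ\Delta$, and therefore below $G$.

For the converse, the one-shot coding theorem provides a prefix-free code with output $Y$ and expected distortion at most $D_g(mr)+1/m$. Its length $L$, in nats, satisfies $EL\le mr+O(\log m)$.

Fix $\eta>0$, and choose an integer $N\ge1$ with $\Delta(N\eta)\le\eta$. At most $e^{m\rho}$ words have length at most $m\rho$. Applying the sample converse for $\rho=\eta,2\eta,\dots,N\eta$ shows that

$$\|X-Y\|^2/m\ge\Delta(L/m+\eta)-\eta$$

with probability tending to one. Since $g$ is bounded and subadditive, Jensen's inequality gives

$$D_g(mr)\ge E[G(L/m+\eta)]-g(\eta)-o(1)\ge G(r+2\eta)-g(\eta)-o(1).$$

Letting $\eta\to0$ proves the convergence.

The choice $g(t)=2k(0)-2k(t)$ gives the input space formula. For $g(t)=k(0)-k(2t)$, Theorem 3 gives, for large $m$,

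$$D_g(mr+C)\le D_{\rm fea}(mr)\le(1+\varepsilon)\,D_g\big(mr-\log(1+1/\varepsilon)-1\big).$$

Monotonicity and the continuity of $G$ allow us to let $m\to\infty$ and then $\varepsilon\to0$. This gives the feature space formula. □
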